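\documentclass[pra,twocolumn,aps]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}

\def\Tr{\operatorname{Tr}}
\def\kex{\operatorname{EXT}_{k}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{A lottery proof that extendibility limits quantum communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The resource theory of unextendibility provides non-asymptotic upper bounds on entanglement distillation and quantum communication with finite-dimensional systems, when $k$-extendible channels are available for free. These bounds, due to Kaur, Das, Wilde, and Winter, rest on the fact that a $k$-extendible state of two $M$-dimensional systems has fidelity at most $(M+k-1)/(Mk)$ with the maximally entangled state. In this paper, we prove this fact with one application of the Cauchy--Schwarz inequality, by comparing the fidelity with the probability of winning a classical lottery among $k$ parties. We then obtain self-contained proofs of their one-shot and adaptive converse theorems, for all $k\geq2$ and with the original constants. The proofs need no twirling, no results on cloning, and no estimates of overlaps between projectors. The same inequality also gives the known bound on the probability that a $k$-extendible state passes a privacy test.
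\end{abstract}

\maketitle

\textit{Introduction}---A quantum device can use a noisy channel only finitely many times, and so its performance should be judged against limits that hold at finite blocklength. Kaur, Das, Wilde, and Winter derived such limits from the impossibility of sharing entanglement freely among many parties \cite{KDWW19,KDWW21}. Their main result \cite[Theorem~2]{KDWW19} bounds the entanglement that can be transmitted or distilled with the help of a $k$-extendible channel, and it is the source of their benchmarks for depolarizing and erasure noise. A second result \cite[Theorem~3]{KDWW19} treats adaptive protocols.

In this paper, we give short, self-contained proofs of both theorems. The heart of the matter is to show that the fidelity of a $k$-extendible state with the maximally entangled state $\Phi$ of Schmidt rank $M$ is at most
\begin{equation}\label{eq:c}
c_{M,k}\coloneqq\frac1M+\frac1k-\frac1{Mk}=\frac{M+k-1}{M}\cdot\frac1k .
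\end{equation}
Our proof follows this factorization. Alice and $k$ Bobs measure their systems in a fixed basis, and a winner is drawn from the Bobs whose outcome agrees with hers. By symmetry, the first Bob wins with probability at most $1/k$. By the Cauchy--Schwarz inequality, his fidelity is at most $(M+k-1)/M$ times his probability of winning.

Several routes to the bound \eqref{eq:c} are known. In \cite{KDWW19,KDWW21}, the state is twirled into an isotropic state, and the extendibility threshold of Johnson and Viola \cite[Theorem~III.8]{JV13} is invoked. That threshold is in turn deduced from results on optimal cloning (see \cite{KKR09,KRK12}). Singh, Horodecki, Philip, and Wilde \cite[Theorem~1]{SHPW25} argue directly, for the more general privacy test. They pass to a pure extension, apply Uhlmann's theorem and the Cauchy--Schwarz inequality, and then estimate the inner products among $k$ permuted copies of a vector. The shortest earlier route that we know first computes $\Vert\Phi_{AB_i}\Phi_{AB_j}\Vert=1/M$ for $i\neq j$. It then applies the inequality $\Vert\sum_{j=1}^kP_j\Vert\leq1+(k-1)\max_{i\neq j}\Vert P_iP_j\Vert$ for projectors, which is a case of \cite[Lemma~2]{TFKW13}. See \cite{BT26} for a generalization of that lemma, and \cite{JKK24} for a sum-of-squares approach based on the anticommutator of two maximally entangled projectors.

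These direct arguments have two stages: one works out how two noncommuting projectors overlap, and one then controls the sum of the cross terms. The lottery needs neither stage. It compares a single projector with a diagonal matrix, and its only calculation is that a certain list of $M$ integers adds up to $M+k-1$.

Throughout, systems are finite-dimensional, $k\geq2$ and $M\geq1$ are integers, and identity operators and identity channels are left implicit.

\textit{Extendible states and channels}---We use the definitions of \cite{KDWW19}. A state $\sigma_{AB}$ is $k$-extendible \cite{W89,DPS04} if it is the $AB_1$ marginal of a state $\omega_{AB_1\cdots B_k}$ that is invariant under permutations of $B_1,\ldots,B_k$. We call $\omega$ a symmetric extension of $\sigma$, and we write $\sigma\in\kex(A;B)$.

A channel $\mc{K}_{AB\to A'B'}$ is $k$-extendible if there is a channel $\mc{M}_{AB_1\cdots B_k\to A'B_1'\cdots B_k'}$ with two properties. First, for every input state $\theta$, the $A'B_1'$ marginal of $\mc{M}(\theta)$ is $\mc{K}(\theta_{AB_1})$. Second, permuting the inputs $B_j$ of $\mc{M}$ has the same effect as permuting its outputs $B_j'$ in the same way.

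We need two standard observations.

(i) \textit{A $k$-extendible channel takes $k$-extendible states to $k$-extendible states} \cite[Theorem~1]{KDWW19}. Indeed, if $\omega$ is a symmetric extension of $\sigma$, then the two properties say that $\mc{M}(\omega)$ is a symmetric extension of $\mc{K}(\sigma)$. This applies in particular to a channel acting on Alice's system alone, which serves as its own extension.

(ii) \textit{Every state $\theta_{SA}$ equals $\mc{P}_{R\to S}(\psi_{RA})$ for some channel $\mc{P}$ and some pure state $\psi_{RA}$ with $R\simeq A$.} Indeed, let $\psi_{RA}$ purify $\theta_A$. A purification of $\theta_{SA}$ on a large enough system $E$ also purifies $\theta_A$, and so it arises from $\psi_{RA}$ by an isometry $R\to SE$. Tracing out $E$ gives $\mc{P}$.

\textit{Fidelity of extendible states}---For $M$-dimensional systems $A$ and $B$, let $\Phi_{AB}$ be the projector onto $M^{-1/2}\sum_{m=1}^M|m,m\rangle$. The fidelity of a state $\sigma_{AB}$ with $\Phi_{AB}$ is $\Tr\{\Phi\sigma\}$.

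\begin{lemma}\label{lem:lottery}
If $|A|=|B|=M$ and $\sigma\in\kex(A;B)$, then $\Tr\{\Phi\sigma\}\leq c_{M,k}$.
\end{lemma}

\begin{pf}
Let $\omega$ be a symmetric extension of $\sigma$. Measure all of its systems in the computational basis, with outcomes $a,b_1,\ldots,b_k$. Draw a winner uniformly from the set $\{j:b_j=a\}$; if this set is empty, nobody wins. The $k$ Bobs have equal chances and at most one of them wins, so the first Bob wins with probability at most $1/k$.

For $\bb=(b_2,\ldots,b_k)$, put $n_m(\bb)\coloneqq1+|\{j\geq2:b_j=m\}|$. This is the number of Bobs in the draw when $a=b_1=m$. We have thus shown that
\begin{equation}\label{eq:Q}
\Tr\{Q\omega\}\leq\frac1k,\qquad
Q\coloneqq\sum_{\bb,m}\frac{|m,m,\bb\rangle\langle m,m,\bb|}{n_m(\bb)} .
\end{equation}
For each $\bb$ we have $\sum_{m=1}^Mn_m(\bb)=M+k-1$. The Cauchy--Schwarz inequality therefore gives, for every vector $|v\rangle$,
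\begin{align}
\langle v|\Phi_{AB_1}|v\rangle
&=\frac1M\sum_{\bb}\Big|\sum_m\langle m,m,\bb|v\rangle\Big|^2\nonumber\\
&\leq\frac{M+k-1}{M}\sum_{\bb,m}\frac{|\langle m,m,\bb|v\rangle|^2}{n_m(\bb)} .\label{eq:CS}
\end{align}
That is,
\begin{equation}\label{eq:key}
\Phi_{AB_1}\leq\frac{M+k-1}{M}\,Q .
\end{equation}
Now take the expectation in the state $\omega$ and use \eqref{eq:Q}.
\end{pf}

The proof also shows that the constant is optimal. Consider the permutation-invariant unit vector whose amplitude at $(a,b_1,\ldots,b_k)$ is proportional to $|\{j:b_j=a\}|$. Its lottery always has a winner, so that \eqref{eq:Q} is an equality. Its amplitude at $(m,m,\bb)$ is proportional to $n_m(\bb)$, so that \eqref{eq:CS} is an equality too.

This extremal vector is of the form familiar from optimal cloning \cite{KKR09}. The two devices in the proof are also old: weighting the Cauchy--Schwarz inequality by an extremal vector is the idea of the Schur test \cite{S11}, and sharing a success equally among the events that occur underlies de Caen's lower bound on the probability of a union \cite{dC97}. What we believe to be new is their combination in \eqref{eq:key}.

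\textit{Measures of unextendibility}---For $\varepsilon\in[0,1]$, the hypothesis-testing divergence \cite{BD10,WR12} and the max-relative entropy \cite{D09} are
\begin{align*}
D_h^\varepsilon(\rho\Vert\sigma)&\coloneqq-\log_2\min_{\substack{0\leq\Lambda\leq I\\ \Tr\{\Lambda\rho\}\geq1-\varepsilon}}\Tr\{\Lambda\sigma\},\\
D_{\max}(\rho\Vert\sigma)&\coloneqq\log_2\inf\{\lambda:\rho\leq\lambda\sigma\}.
\end{align*}
They define the following quantities from \cite{KDWW19}, for a state $\rho_{AB}$ and a channel $\mc{N}_{A\to B}$:
\begin{align*}
E_k^\varepsilon(A;B)_\rho&\coloneqq\inf_{\sigma\in\kex(A;B)}D_h^\varepsilon(\rho\Vert\sigma),\\
E_k^{\max}(\mc{N})&\coloneqq\sup_{\psi_{RA}}\,\inf_{\sigma\in\kex(R;B)}D_{\max}(\mc{N}(\psi)\Vert\sigma).
\end{align*}
Here and below, $\psi_{RA}$ ranges over pure states with $R\simeq A$.

\textit{Limits on distillation and communication}---Each of the tasks below ends with Alice and Bob holding $M$-dimensional systems $M_A$ and $M_B$, in a state that must have fidelity at least $1-\varepsilon$ with $\Phi_{M_AM_B}$.

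In a $(1,M,\varepsilon)$ entanglement distillation protocol for $\rho_{AB}$, the final state is $\mc{K}(\rho_{AB})$ for a $k$-extendible channel $\mc{K}_{AB\to M_AM_B}$. In a $(1,M,\varepsilon)$ entanglement transmission protocol for $\mc{N}_{A\to B}$, Alice first encodes half of a maximally entangled state, obtaining a state $\theta_{SA}$. She sends $A$ through $\mc{N}$, and the final state is $\mc{K}(\mc{N}(\theta_{SA}))$ for a $k$-extendible channel $\mc{K}_{SB\to M_AM_B}$. Taking $\rho^{\otimes n}$ or $\mc{N}^{\otimes n}$ as the resource covers $n$ copies or $n$ parallel uses. We can now prove the main theorem of \cite{KDWW19}, which is Theorem~2 there.

\begin{theorem}\label{thm:main}
Let $k\geq2$ and $\varepsilon\in[0,1]$. If $\rho_{AB}$ admits a $(1,M,\varepsilon)$ entanglement distillation protocol with $k$-extendible post-processing, then
\begin{equation}\label{eq:dist}
-\log_2\!\left[\frac1M+\frac1k-\frac1{Mk}\right]\leq E_k^\varepsilon(A;B)_\rho .
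\end{equation}
If $\mc{N}_{A\to B}$ admits a $(1,M,\varepsilon)$ entanglement transmission protocol with $k$-extendible post-processing, then
\begin{equation}\label{eq:trans}
-\log_2\!\left[\frac1M+\frac1k-\frac1{Mk}\right]\leq\sup_{\psi_{RA}}E_k^\varepsilon(R;B)_{\mc{N}(\psi)} .
\end{equation}
\end{theorem}

\begin{pf}
For distillation, put $\Lambda\coloneqq\mc{K}^\dagger(\Phi)$. The adjoint of a channel is positive and unital, so $0\leq\Lambda\leq I$. The fidelity requirement reads $\Tr\{\Lambda\rho\}\geq1-\varepsilon$. For every $\sigma\in\kex(A;B)$, observation (i) and Lemma~\ref{lem:lottery} give
\[
\Tr\{\Lambda\sigma\}=\Tr\{\Phi\,\mc{K}(\sigma)\}\leq c_{M,k}.
\]
Hence $D_h^\varepsilon(\rho\Vert\sigma)\geq-\log_2c_{M,k}$ for every such $\sigma$, which is \eqref{eq:dist}.

For transmission, use (ii) to write $\theta_{SA}=\mc{P}_{R\to S}(\psi_{RA})$. Since $\mc{P}$ and $\mc{N}$ act on different systems, the final state is $(\mc{K}\circ\mc{P})(\mc{N}(\psi))$. By (i), the channel $\mc{K}\circ\mc{P}$ preserves $k$-extendibility. The preceding paragraph therefore applies to this channel and the state $\mc{N}(\psi)$, and it gives \eqref{eq:trans}.
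\end{pf}

In an adaptive $(n,M,\varepsilon)$ protocol, Alice and Bob start from a $k$-extendible state, possibly on trivial systems. They use $\mc{N}_{A\to B}$ a total of $n$ times, and they apply $k$-extendible channels before, between, and after these uses. Just before a use, Alice holds $A$ and a memory $A'$, and Bob holds a memory $B'$. Just after it, Alice holds $A'$ and Bob holds $BB'$. The memories may have any size and may change from round to round. The next statement is \cite[Theorem~3]{KDWW19}.

\begin{theorem}\label{thm:adaptive}
Let $k\geq2$. If $\mc{N}$ admits an adaptive $(n,M,\varepsilon)$ protocol assisted by $k$-extendible channels, then
\[
-\log_2\!\left[\frac1M+\frac1k-\frac1{Mk}\right]\leq nE_k^{\max}(\mc{N})+\log_2\frac1{1-\varepsilon}.
\]
\end{theorem}

\begin{pf}
We may assume that the right-hand side is finite. Fix $\lambda>2^{E_k^{\max}(\mc{N})}$. We claim that, once the channel has been used $t$ times, the state $\rho$ of the protocol satisfies $\rho\leq\lambda^t\sigma$ for some $k$-extendible state $\sigma$. This holds at the start, and by (i) it survives each $k$-extendible channel. To handle a use of $\mc{N}$, it suffices to find, for each $\sigma\in\kex(A'A;B')$, a state $\sigma'\in\kex(A';BB')$ such that
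\begin{equation}\label{eq:step}
\mc{N}(\sigma)\leq\lambda\sigma' .
\end{equation}

By (ii), a symmetric extension of $\sigma$ can be written as $\mc{P}_{R\to A'B_1'\cdots B_k'}(\psi_{RA})$. We may assume that $\mc{P}$ ends with a uniformly random permutation of the systems $B_j'$, because this leaves the extension unchanged. By the choice of $\lambda$, there is a state $\xi_{RB_1\cdots B_k}$, invariant under permutations of the $B_j$, for which
\begin{equation}\label{eq:dom}
\mc{N}_{A\to B_1}(\psi_{RA})\leq\lambda\,\xi_{RB_1}.
\end{equation}
The state $\mc{P}(\xi)$ is invariant under permutations of the $B_j$ and, separately, of the $B_j'$. It is therefore invariant under permutations of the pairs $B_jB_j'$, and its $A'B_1B_1'$ marginal $\sigma'$ is $k$-extendible. Applying $\mc{P}$ to both sides of \eqref{eq:dom} and tracing out $B_2'\cdots B_k'$ gives \eqref{eq:step}, which proves the claim.

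For the final state, the claim and Lemma~\ref{lem:lottery} give $1-\varepsilon\leq\lambda^nc_{M,k}$. Take logarithms and let $\lambda$ decrease to $2^{E_k^{\max}(\mc{N})}$.
\end{pf}

Inequality \eqref{eq:step} is a form of the amortization inequality of \cite{KDWW21}, whose counterpart for separable states was established in \cite{CMH17,BW18}. The proof in \cite{KDWW21} begins by deriving alternative expressions for the max-relative entropy of unextendibility of states and channels. The argument above works directly from the definition, by applying it to a purification of the symmetric extension.

\textit{Privacy test for extendible states}---As a further application of \eqref{eq:key}, we recover \cite[Theorem~1]{SHPW25}, which is the basis of the bounds on secret key in that paper. Let $|A|=|B|=M$, and let $A'$ and $B'$ be additional systems. A privacy test (see \cite{WTB17}) is a projector $\Pi=V\Phi_{AB}V^\dagger$, where $V=\sum_{a,b}|a,b\rangle\langle a,b|_{AB}\otimes U^{ab}_{A'B'}$ and each $U^{ab}$ is unitary.

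\begin{corollary}
If $\Pi$ is such a privacy test and $\sigma\in\kex(AA';BB')$, then $\Tr\{\Pi\sigma\}\leq c_{M,k}$.
\end{corollary}

\begin{pf}
Let $V$ act on $AB_1A'B_1'$. It commutes with $Q$, because $Q$ is diagonal on $AB_1\cdots B_k$ and acts trivially on the primed systems. Conjugating \eqref{eq:key} by $V$ thus gives $\Pi\leq\frac{M+k-1}{M}Q$. Now apply \eqref{eq:Q} to the $AB_1\cdots B_k$ marginal of a symmetric extension of $\sigma$.
\end{pf}

\textit{Discussion}---In this paper, we derived the two converse theorems of \cite{KDWW19} from the operator inequality \eqref{eq:key}. The bounds themselves are unchanged, and so their applications to antidegradable, depolarizing, and erasure channels carry over as they stand. The proof shows how little of extendibility the fidelity bound uses: it is enough that the outcomes of one product measurement are symmetric in the $k$ Bobs.

It would be interesting to know whether a similar argument exists for fractional extendibility \cite{AS26}. In that setting the receivers hold overlapping sets of systems, so that their outputs cannot in general be measured simultaneously, and the lottery used here is not directly available.

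\end{document}
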